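# Sharp Recovery Guarantees for Directed Trees with Zero-Inflated Compositional Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Microbiome and single-cell studies often record several compositions per subject, each with many exact zeros. Zhang, Mallick and Ni (2026) learn a directed tree over such compositions by minimizing a penalized Kullback–Leibler score. Their recovery theorem needs an oracle penalty $\alpha^*$, a positive floor on all fitted proportions, and a gap $\gamma$ separating every true and false edge signal from $\alpha^*$. We remove the oracle and the floor, and we replace separation by a condition that is necessary for this score, ties aside. Under the original separation condition, with $p$ nodes of $d$ parts and error probability $\beta$, we show that a sample of order
$$\frac{d^2}{\gamma}+\frac{\alpha^*\log(3+d/\alpha^*)\,\log(p/\beta)}{\gamma^2}$$
suffices. The earlier bound has leading term $d^2/\gamma^2$ times logarithmic factors. When $\alpha^*$ and $\gamma/\alpha^*$ are below a universal constant, our order is exact for the score minimizer, and no estimator improves on it by more than a factor $\log d$. We also prove consistency under cross-validation, and we give a second estimator for identifiable trees on which the score fails.

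## 1 Introduction

A composition is a vector of non-negative proportions with unit sum (Aitchison, 1982). Relative abundances of microbes and cell-type weights are standard examples, and both often contain zeros that rule out log-ratio transformations. Fiksel et al. (2022) avoid transformations by regressing one composition on another through a stochastic matrix under the Kullback–Leibler (KL) loss. Zhang, Mallick and Ni (2026), henceforth ZMN, turn this regression into a score for directed trees whose nodes are whole compositions. As far as we know, theirs is the only recovery guarantee for this model.

Much more is known for scalar nodes. For categorical variables, the algorithm of Chow and Liu (1968) estimates an undirected tree. Tan et al. (2011) extend it to forests by pruning at a vanishing threshold, an idea we borrow. Nikolakakis et al. (2019) and Bhattacharyya et al. (2021) give upper and lower bounds on its sample complexity. For real variables with additive noise, Jakobsen et al. (2022) recover directed trees under a gap between population scores. These analyses do not cover the compositional score. It is asymmetric, has no closed form, and generally comes from a misspecified regression when the candidate edge is false.

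The theorem of ZMN leaves three difficulties. First, it assumes an oracle penalty, and consistency with a selected penalty is left open. Second, it bounds all fitted proportions away from zero and requires the weakest true edge to beat the strongest false edge anywhere in the graph. Third, its sample size exceeds $d^2/\gamma^2$ and comes with no lower bound.

In this paper, we address all three. We prove recovery with an explicit penalty, with no floor, and under a margin condition on whole trees. In our bound the dimension $d^2$ multiplies only $1/\gamma$. We then prove lower bounds, which show that orienting edges is already nearly as hard as the whole problem. They use pairs of compositions whose regressions are linear in both directions, together with the moment-matching method of Valiant and Valiant (2011), Jiao et al. (2015) and Wu and Yang (2016).

Section 2 defines the score and states the upper and lower bounds. Section 3 treats computation, cross-validation and the case where the score fails. Section 4 lists what remains open. Complete proofs are in Appendices A–D.

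## 2 Method

### 2.1 Score Function

Let $V=\{1,\dots,p\}$ with $p\ge2$. As in ZMN, a directed tree $T=(V,E)$ is an acyclic graph in which each node has at most one parent, so forests are included. Node $j$ carries a composition $\mathbf X^{(j)}$ with $d_j\le d$ parts and mean $\boldsymbol\mu_j$.

ZMN predict node $j$ from node $k$ by $\omega_0\boldsymbol\eta+\omega_1\mathbf M\mathbf X^{(k)}$. This equals $\mathbf A\mathbf X^{(k)}$ for the column-stochastic matrix $\mathbf A=\omega_0\boldsymbol\eta\mathbf 1^\top+\omega_1\mathbf M$. We let $\mathbf A$ range over a compact convex set $\mathcal A_{jk}$ of column-stochastic matrices that contains the root predictor $\boldsymbol\mu_j\mathbf 1^\top$. The constraints $\omega_0\ge\omega_{\min}$ and $\eta_r\ge\eta_{\min}$ suggested by ZMN give a convex set. Our default, used in the examples and lower bounds, is the set of all column-stochastic matrices.

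**Definition 1 (Edge Signal).** The signal of the edge $e=(k,j)$, directed from $k$ to $j$, is its reduction in KL risk,
$$\delta_e=\delta_{jk}=\max_{\mathbf A\in\mathcal A_{jk}}\mathbb E\langle \mathbf X^{(j)},\log \mathbf A\mathbf X^{(k)}\rangle-\langle\boldsymbol\mu_j,\log\boldsymbol\mu_j\rangle\in[0,\log d].$$
Logarithms act entrywise and $0\log0=0$. The empirical signal $\widehat\delta_e$ is obtained by replacing expectations, including $\boldsymbol\mu_j$, with sample averages.

Up to terms that do not depend on $T$, the population and sample scores of ZMN are
$$S(T;\alpha)=\sum_{e\in E}(\alpha-\delta_e),\qquad \widehat S_n(T;\alpha)=\sum_{e\in E}(\alpha-\widehat\delta_e).$$
We write $\widehat T_n(\alpha)$ for any minimizer of $\widehat S_n(\cdot\,;\alpha)$.

### 2.2 Identifiability

A distribution *follows the model on* $T$ if it is Markov with respect to $T$ and, for each edge $(k,j)$, $\mathbb E[\mathbf X^{(j)}\mid\mathbf X^{(k)}]=\mathbf A\mathbf X^{(k)}$ for some column-stochastic $\mathbf A$.

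**Assumption 1 (Model and Sampling).** The $n$ observations are i.i.d. from a distribution $P^*$ that follows the model on $T^*=(V,E^*)$.

ZMN also assume that all fitted proportions are at least $\epsilon_0>0$, and that for some $\gamma>0$
$$\min_{e\in E^*}\delta_e\ge\alpha^*+\gamma,\qquad \max_{e\notin E^*}\delta_e\le\alpha^*-\gamma. \tag{1}$$
We drop the first condition and weaken the second. Call a tree *active* if all its edges have positive signal, and call $\sum_{e\in E}\delta_e$ its *total signal*.

**Assumption 2 (Margin).** There are $\alpha^*\ge0$ and $a\ge\gamma>0$ such that every active tree $T=(V,E)$ satisfies
$$S(T;\alpha^*)-S(T^*;\alpha^*)\ge\frac\gamma3\sum_{e\in E\triangle E^*}\Big(1+\frac{\delta_e}{a}\Big).$$

**Lemma 1 (Margin and Population Optimality).** *Under Assumption 1:*

1. *Every active tree has at most $|E^*|$ edges.*
2. *Condition (1) implies Assumption 2, with the same $\alpha^*$ and $\gamma$ and with $a=\alpha^*$.*
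3. *Assumption 2 holds for some constants if and only if $T^*$ is the unique maximizer of the total signal among active trees.*

The proof is in Appendix A. Assumption 2 is strictly weaker than (1). Take two independent parent–child pairs, each with forward signal larger than its reverse signal. Assumption 2 then holds, while (1) fails if the forward signal of one pair is below the reverse signal of the other. Appendix C constructs such pairs at arbitrarily small scales.

**Remark 1 (The Score Can Reverse an Identifiable Edge).** Let $\mathbf X^{(1)}$ be $(1,0)$ or $(0,1)$ with equal probability. In the first case let $\mathbf X^{(2)}$ be $(1,0)$ or $(\frac12,\frac12)$ with equal probability, and in the second let it be $(0,1)$. The reverse regression is not linear, so this distribution follows the model only on $1\to2$. With $h$ the binary entropy, however,
$$\delta_{21}=h(3/8)-\tfrac12h(1/4)<0.39,\qquad \delta_{12}\ge\tfrac34\log2>0.51,$$
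where the second bound uses $\mathbf A=\mathbf I$. Non-degenerate transition matrices therefore do not by themselves make the score select $T^*$.

### 2.3 Estimation Theories

#### 2.3.1 Consistency of Structure Recovery

**Theorem 1 (Consistency without an Oracle).** *Suppose Assumption 1 holds, and let $\widehat\alpha_n\ge0$ be any penalty, possibly data dependent.*

*(a) Under Assumption 2, if $n\widehat\alpha_n\to\infty$ in probability and $\Pr(\widehat\alpha_n<\alpha^*+\gamma/6)\to1$, then $\Pr\{\widehat T_n(\widehat\alpha_n)=T^*\}\to1$. In particular, $\widehat\alpha_n=(\log n)/n$ is consistent.*

*(b) If some tree has larger total signal than $T^*$, then $\Pr\{\widehat T_n(\widehat\alpha_n)=T^*\}\to0$.*

Under (1), the choice $\widehat\alpha_n=\alpha^*$ gives the conclusion of Theorem 1 of ZMN without their floor. By Lemma 1, parts (a) and (b) together cover every distribution in the model except those with an exact tie in total signal.

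#### 2.3.2 Finite-Sample Guarantee

**Theorem 2 (Finite-Sample Recovery).** *Suppose Assumptions 1 and 2 hold. For $\beta\in(0,1)$, put*
$$t=\log(4p^2/\beta),\qquad \lambda_n=\frac{8(d^2+t)}{n}.$$
*If*
$$n\ge\frac{192\,d^2}{\gamma}+\frac{1152\,a\log(3+d/a)\,t}{\gamma^2}, \tag{2}$$
*then $\lambda_n\le\gamma/24$ and, with probability at least $1-\beta$, the tree $T^*$ is the unique minimizer of $\widehat S_n(\cdot\,;\alpha)$ simultaneously for all $\alpha\in[\lambda_n,\alpha^*+\gamma/6)$.*

The penalty $\lambda_n$ involves no unknown quantity. The proof splits $\widehat\delta_e-\delta_e$ into the gain from fitting the parameters and the fluctuation of the loss at the population optimum. Convexity bounds the gain by $\lambda_n$, even for a misspecified edge. First-order optimality bounds the fluctuation in terms of $\delta_e$ itself, which makes the floor unnecessary. Appendix B proves Theorems 1 and 2.

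**Remark 2 (Sample Complexity).** Under (1), the sample size in (2) has order
$$N=\frac{d^2}{\gamma}+\frac{\alpha^*\log(3+d/\alpha^*)\log(p/\beta)}{\gamma^2}. \tag{3}$$
The sample size in Corollary 1 of ZMN has order at least
$$\frac{\log^2(1/\epsilon_0)}{\gamma^2}\Big\{d^2\log\frac d\gamma+\log\frac p\beta\Big\}.$$
The dimension term is thus reduced by a factor $\gamma^{-1}\log^2(1/\epsilon_0)\log(d/\gamma)$. Since $\alpha^*\le\log d\le\log(1/\epsilon_0)$, the second term is never of larger order than before. For weak signals with $\alpha^*=O(\gamma)$, the dependence on the gap falls from $\gamma^{-2}$ to $\gamma^{-1}$, up to a logarithm.

#### 2.3.3 Lower Bounds

Let $\mathcal P(p,d,\alpha^*,\gamma)$ be the class of distributions on $p$ nodes of $d$ parts that follow the model on a tree $T^*$ satisfying (1). Within this class $T^*$ is determined by the distribution, since its edges are those with signal above $\alpha^*$.

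**Theorem 3 (Necessary Sample Size).** *There are universal constants $c,c_0>0$ with the following property. Let $p\ge2$, $d\ge4$, $0<\beta\le1/4$, $0<\alpha^*\le c_0$ and $0<\gamma\le c_0\alpha^*$. Suppose an estimator based on $n$ observations, which may use $\alpha^*$ and $\gamma$, equals $T^*$ with probability at least $1-\beta$ throughout $\mathcal P(p,d,\alpha^*,\gamma)$.*

*(a) Then*
$$n\ge c\Big\{\frac{d^2}{\gamma\log d}+\frac{\alpha^*\log(3+d/\alpha^*)\log(p/\beta)}{\gamma^2}\Big\}.$$

*(b) If the estimator is $\widehat T_n(\widehat\alpha)$ for any penalty $\widehat\alpha$, possibly data dependent, then $n\ge cN$ with $N$ as in (3).*

In this range, (3) is the sample complexity of the score minimizer up to universal constants. The penalty $\lambda_n$ attains it, so an oracle can gain only a constant factor. The estimator is minimax optimal within a factor $\log d$, and within a constant whenever the second term of (3) dominates.

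Each hard family in the proof has a fixed skeleton and varies only the directions. For the second term in (a), we perturb the probability of rare parts. For the first, we hide the direction in an entropy-like functional of about $d^2$ cell probabilities. For (b), we add noise that the score overfits more in one direction than in the other. Appendix C gives the details.

## 3 Structure Learning Algorithm

### 3.1 Parameter Estimation and Tree Search

Each $\widehat\delta_{jk}$ is the value of a concave maximization over $\mathcal A_{jk}$. Add a virtual root $0$, give each edge $0\to j$ weight zero, and give $k\to j$ weight $\lambda_n-\widehat\delta_{jk}$. A minimum spanning arborescence (Edmonds, 1967), with the virtual root deleted, is $\widehat T_n(\lambda_n)$. One round of pairwise fits is enough.

### 3.2 Regularization Parameter Selection via Cross-Validation

ZMN choose the penalty from a finite grid by minimizing the held-out KL risk, averaged over folds. We take a fixed number of balanced folds and break ties toward the smaller penalty. Here alone we keep their floor, to control the held-out loss.

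**Corollary 1 (Consistency under Cross-Validation).** *Suppose Assumptions 1 and 2 hold, and all entries of the matrices in each $\mathcal A_{jk}$ are at least $\epsilon_0>0$. If the smallest grid value $\alpha_n$ satisfies $n\alpha_n\to\infty$ and $\alpha_n<\alpha^*+\gamma/6$, then the cross-validated tree equals $T^*$ with probability tending to one.*

Under (1), this covers every fixed grid of positive penalties that contains a value below the weakest true signal, since $\alpha^*$ may be chosen above that value.

### 3.3 Recovery without a Margin

No penalty can repair the example in Remark 1. For such cases we estimate the skeleton first and then orient it by checking which regressions are linear. Linearity of conditional means is used for orientation by Mesters et al. (2026) with scalar nodes. The residual statistic below follows Stute (1997).

1. Let $\widehat\rho_{jk}$ be the largest sample canonical correlation between nodes $j$ and $k$, set to zero if either is constant in the sample. Find a maximum-weight spanning forest of the graph of pairs with $\widehat\rho_{jk}>n^{-1/4}$.
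2. Root each component so as to minimize the sum, over its directed edges $(k,j)$, of
$$\widehat\nu_{jk}=\min_{\mathbf A}\sup_{\mathbf z}\Big\|\frac1n\sum_{i=1}^n(\mathbf x_i^{(j)}-\mathbf A\mathbf x_i^{(k)})\,1\{\mathbf x_i^{(k)}\le\mathbf z\}\Big\|_1,$$
where $\mathbf A$ ranges over all column-stochastic matrices. Call the result $\widetilde T_n$.

**Proposition 1 (Consistency without a Margin).** *Suppose Assumption 1 holds. For each true edge, suppose that the conditional mean of the child is non-constant, and that no non-constant linear function of the child is almost surely a function of the parent. Then, with probability tending to one, $\widetilde T_n$ has the skeleton of $T^*$ and $P^*$ follows the model on $\widetilde T_n$.*

Thus $\widetilde T_n$ recovers $T^*$ whenever the model identifies the orientation. Appendix D proves both results of this section.

## 4 Discussion

We have determined, ties aside, when the KL score recovers a directed tree over compositions. For small $\alpha^*$ and $\gamma/\alpha^*$, we have also determined its sample complexity up to constants. Neither guarantee requires an oracle penalty or a floor on the fitted proportions. The results are theoretical, and we have not optimized the constants, so $\lambda_n$ may be conservative in small samples.

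Two questions remain. The first is whether a bias-corrected score can close the factor $\log d$ between Theorem 2 and Theorem 3(a), as happens in entropy estimation. The second is the minimax rate outside the range of Theorem 3. In particular, when false signals are far smaller than true ones, the problem is closer to testing and may need fewer observations.

## Appendix A: Proof of Lemma 1

*Part 1.* Nodes in different components of $T^*$ are independent. For such $j$ and $k$, Jensen's inequality gives
$$\mathbb E\langle\mathbf X^{(j)},\log\mathbf A\mathbf X^{(k)}\rangle\le\langle\boldsymbol\mu_j,\log\mathbf A\boldsymbol\mu_k\rangle\le\langle\boldsymbol\mu_j,\log\boldsymbol\mu_j\rangle,$$
so $\delta_{jk}=0$. An active tree therefore has edges only within components of $T^*$, and at most $m-1$ of them in a component with $m$ nodes.

*Part 2.* Signals are non-negative, so (1) forces $\gamma\le\alpha^*$. It also gives $S(T;\alpha^*)-S(T^*;\alpha^*)=\sum_{e\in E\triangle E^*}|\delta_e-\alpha^*|$. Each term satisfies
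$$\frac\gamma3\Big(1+\frac{\delta_e}{\alpha^*}\Big)\le\frac{2\gamma}3+\frac{|\delta_e-\alpha^*|}3\le|\delta_e-\alpha^*|.$$

*Part 3.* If $T^*$ is the unique maximizer, take $\alpha^*=0$, $a=1$ and $\gamma$ small. Conversely, suppose Assumption 2 holds. Then $T^*$ is active, since deleting its zero-signal edges cannot raise the score. For active $T\ne T^*$, the total signal of $T^*$ minus that of $T$ is $S(T;\alpha^*)-S(T^*;\alpha^*)+\alpha^*(|E^*|-|E|)$. This is positive by Part 1. ∎

## Appendix B: Proofs of Theorems 1 and 2

Fix an edge $(k,j)$. Write $X=\mathbf X^{(k)}$, $Y=\mathbf X^{(j)}$, $\mu=\boldsymbol\mu_j$, $\mathcal A=\mathcal A_{jk}$ and $\delta=\delta_{jk}$. Introduce a label $Z$ with $\Pr(Z=r\mid X,Y)=Y_r$.

The function $A\mapsto\mathbb E\log(AX)_Z$ is upper semicontinuous by Fatou's lemma and is finite at $\mu\mathbf 1^\top$. It therefore has a maximizer $A^*$, and $(A^*X)_Z>0$ almost surely. When $\delta=0$ we choose $A^*=\mu\mathbf 1^\top$.

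Put $w_A=(AX)_Z/(A^*X)_Z$. Convexity of $\mathcal A$ gives $\mathbb E[s^{-1}\log\{1+s(w_A-1)\}]\le0$ for $0<s\le1/2$. The integrand is bounded below and increases to $w_A-1$ as $s\downarrow0$. This yields the familiar optimality condition for log-optimal portfolios,
$$\mathbb E\,w_A\le1\qquad(A\in\mathcal A). \tag{4}$$

We first need an auxiliary likelihood-ratio bound. A sharper bound for the multinomial is due to Agrawal (2020). Our proof combines averaging with the target (Birgé and Massart, 1993) and a volume argument from universal portfolios (Blum and Kalai, 1999).

**Lemma 2 (Gain from Fitting).** *Let $F(A)=\sum_{i=1}^n\langle Y_i,\log AX_i-\log A^*X_i\rangle$ and $G=\max_{\mathcal A}F\ge0$. If $\mathcal A$ has affine dimension $D$, then $\mathbb E\,e^{G/8}\le2^D$.*

*Proof.* The case $D=0$ is trivial. Let $H(A)=1-\mathbb E\sqrt{w_A}$. This function is convex, lies in $[0,1]$ by (4), and vanishes at $A^*$. Jensen's inequality over the labels gives $\mathbb E\,e^{sF(A)}\le(\mathbb E\,w_A^s)^n$ for $s\ne0$. In particular,
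$$\mathbb E\,e^{F(A)/2}\le e^{-nH(A)}. \tag{5}$$

Let $\bar A=(A+A^*)/2$ and $z=\sqrt{w_{\bar A}}\ge2^{-1/2}$. By (4), $\mathbb E(1-z)^2\le2H(\bar A)$. The identity $z^{-1}=1+(1-z)+(1-z)^2/z$ then gives $\mathbb E z^{-1}\le1+4H(\bar A)$. Hence $\mathbb Ez^{-1/2}\le1+2H(\bar A)\le1+H(A)$, and
$$\mathbb E\,e^{-F(\bar A)/4}\le e^{nH(A)}. \tag{6}$$

Using $D$-dimensional Lebesgue measure on $\mathcal A$, define
$$v=\int e^{-nH(A)}dA,\qquad I=\int e^{F(A)/2}dA,\qquad J=\int e^{-F(\bar A)/4-2nH(A)}dA.$$
By (5) and (6), $\mathbb EI\le v$ and $\mathbb EJ\le v$. Let $\widehat A$ maximize $F$. The map $A\mapsto(\widehat A+\bar A)/2$ sends $\mathcal A$ into itself with Jacobian $4^{-D}$. Concavity of $F$ and the Cauchy–Schwarz inequality give
$$I\ge4^{-D}e^{G/4}\int e^{F(\bar A)/4}dA\ge4^{-D}e^{G/4}\,\frac{v^2}{J}.$$
Therefore $\mathbb E\,e^{G/8}\le2^Dv^{-1}\mathbb E\sqrt{IJ}\le2^D$. ∎

**Lemma 3 (Deviation of an Edge Signal).** *Let $a,t>0$, $\Lambda\ge2\log(3+d_j/a)$ and $0<s\le1/\Lambda$. With probability at least $1-4e^{-t}$,*
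$$|\widehat\delta-\delta|\le2\Lambda s(\delta+a)+\frac{t}{ns}+\frac{8(d_jd_k+t)}n.$$
*If $\delta=0$, then on the same event $\widehat\delta<8(d_jd_k+t)/n$.*

*Proof.* Let $\xi=\log\{(A^*X)_Z/\mu_Z\}$ and $\ell=\mathbb E[\xi\mid X,Y]$. Both have mean $\delta$, and
$$\widehat\delta=\frac1n\sum_{i=1}^n\ell_i+\frac{G-G_0}{n},\qquad G_0=\max_{\eta}\sum_{i=1}^n\langle Y_i,\log\eta-\log\mu\rangle,$$
where $\eta$ ranges over the simplex. Lemma 2 applies to $G_0$ with a one-part parent. By Markov's inequality, $G$ and $G_0$ both lie in $[0,8(d_jd_k+t))$ with probability at least $1-2e^{-t}$. If $\delta=0$, then $\ell=0$, which proves the last claim.

It remains to control the average of $\ell$. Taking $A=\mu\mathbf 1^\top$ in (4) gives $\mathbb Ee^{-\xi}\le1$. Also $\mathbb Ee^{\xi}\le\mathbb E\mu_Z^{-1}\le d_j$. Let $g(x)=e^x-1-x$, so that $\mathbb Eg(-\xi)\le\delta$. Recall that $g(x)/x^2$ is increasing, and that $g(-x)\ge x^2/(2+x)$ for $x\ge0$. For $\sigma=\pm s$, where $s\le1/\Lambda\le1/2$, these facts give
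$$g(\sigma\xi)\le\begin{cases}s^2g(-\xi),&\xi\le0,\\ s^2\xi^2\le2\Lambda s^2g(-\xi),&0<\xi\le\Lambda,\\ 4s^2g(\xi/2)\le4s^2e^{-\Lambda/2}e^{\xi},&\xi>\Lambda.\end{cases}$$
Since $d_je^{-\Lambda/2}\le a$, we obtain
$$\log\mathbb Ee^{\sigma(\ell-\delta)}\le\log\mathbb Ee^{\sigma(\xi-\delta)}\le\mathbb Eg(\sigma\xi)\le2\Lambda s^2(\delta+a).$$
Chernoff's bound now gives $|n^{-1}\sum_i\ell_i-\delta|\le2\Lambda s(\delta+a)+t/(ns)$ with probability at least $1-2e^{-t}$. ∎

*Proof of Theorem 2.* Take $\Lambda=2\log(3+d/a)$ and $s=\gamma/(24\Lambda a)$. Condition (2) and $a\ge\gamma$ give $t/(ns)\le\gamma/24$ and $\lambda_n\le\gamma/24$. By Lemma 3 and a union bound, with probability at least $1-\beta$ every candidate edge satisfies
$$|\widehat\delta_e-\delta_e|\le\frac\gamma6\Big(1+\frac{\delta_e}a\Big),\qquad\text{and}\qquad\widehat\delta_e<\lambda_n\ \text{ if }\delta_e=0. \tag{7}$$

Work on this event and let $\alpha\ge\lambda_n$. Deleting a zero-signal edge strictly lowers $\widehat S_n(\cdot\,;\alpha)$, so every minimizer is active. For active $T\ne T^*$, Assumption 2 and (7) give
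$$\widehat S_n(T;\alpha)-\widehat S_n(T^*;\alpha)\ge\frac\gamma6|E\triangle E^*|-(\alpha-\alpha^*)(|E^*|-|E|).$$
By Lemma 1, $0\le|E^*|-|E|\le|E\triangle E^*|$. The right side is therefore positive when $\alpha<\alpha^*+\gamma/6$. ∎

*Proof of Theorem 1.* For (a), fix $\beta$. Condition (2) eventually holds and $n\lambda_n$ is constant, so $\Pr(\lambda_n\le\widehat\alpha_n<\alpha^*+\gamma/6)\to1$. The limiting error probability is at most $\beta$, which is arbitrary.

For (b), delete the zero-signal edges of the better tree. The resulting tree $T$ has at most $|E^*|$ edges. Lemma 3 with $s=n^{-1/2}$ shows that $\widehat\delta_e\to\delta_e$ in probability. Hence, with probability tending to one, $\widehat S_n(T;\alpha)<\widehat S_n(T^*;\alpha)$ for all $\alpha\ge0$. ∎

## Appendix C: Proof of Theorem 3

Throughout, $c$ and $C$ denote positive universal constants, and $c_0$ is sufficiently small.

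### C.1 Reversible Pairs

Call the law $Q$ of two compositions $(X,Y)$ *reversible* if $\mathbb E[Y\mid X]=AX$ and $\mathbb E[X\mid Y]=BY$ for column-stochastic $A$ and $B$. Such a law follows the model in either direction. Its forward and reverse signals are
$$f(Q)=\mathbb E\,D_{KL}(\mathbb E[Y\mid X]\,\|\,\mathbb EY),\qquad r(Q)=\mathbb E\,D_{KL}(\mathbb E[X\mid Y]\,\|\,\mathbb EX).$$
Three operations preserve reversibility.

- **Mirroring.** The law $Q^\dagger$ exchanges $X$ and $Y$, and so exchanges the signals.
- **Dilution.** The law $Q^{[w]}$ draws from $Q$ with probability $w$ and otherwise returns $(\mathbb EX,\mathbb EY)$. The same matrices work, because $A\,\mathbb EX=\mathbb EY$ and $B\,\mathbb EY=\mathbb EX$. Both signals are multiplied by $w$.
- **Concatenation.** The law $Q_1\oplus\dots\oplus Q_l$ draws independent pairs, stacks the $X$'s, stacks the $Y$'s, and divides by $l$. Block-diagonal matrices work, and the signals are averaged.

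For $s\in[0,\log2]$, let $R_s$ be a pair of binary indicator vectors with mutual information $s$. It is reversible and both its signals equal $s$. We pad compositions with zeros to reach $d$ parts and make unused nodes constant. Neither step changes the signals of a pair.

### C.2 The Second Term of Part (a)

Let $m=\lfloor d/2\rfloor-1$, and let $\mathbf e_0,\dots,\mathbf e_m$ be the standard basis vectors. For $q\le1/4$, define $Q_q$ as follows. For each $i=1,\dots,m$, set $X=(\mathbf e_0+\mathbf e_i)/2$ with probability $2q/m$. Otherwise set $X=\mathbf e_0$. Given $X$, let $Y=\mathbf e_i$ with probability $X_i$, for $0\le i\le m$.

Then $\mathbb E[Y\mid X]=X$. Since $Y$ is an indicator vector, $\mathbb E[X\mid Y]$ is also given by a stochastic matrix, so $Q_q$ is reversible. Put $\varphi(x)=x\log x$ and $\psi(q)=q\log(m/q)$. Direct calculation gives the signals
$$f(q)=\psi(q)-\varphi(1-q)-2q\log2,$$
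$$r(q)=\tfrac12\psi(q)-2\varphi(1-q)+\varphi(1-\tfrac32q)-\tfrac32q\log2.$$
The terms other than $\psi$ are smooth, vanish at zero, and do not involve $m$. So there is a universal $q_0\le e^{-2}$ such that
$$\psi(q)\le(f+r)(q)\le2\psi(q),\qquad (f-r)'(q)\ge\tfrac14\log(m/q)\qquad(0<q\le q_0). \tag{8}$$

Put $\kappa=48\gamma/\alpha^*\le1$ and $q'=(1+\kappa)q$, and define
$$P_+=Q_{q'}\oplus Q_q^\dagger,\qquad P_-=Q_q\oplus Q_{q'}^\dagger.$$
These laws have the same two signals, in opposite directions. The midpoint of the signals is $\{(f+r)(q)+(f+r)(q')\}/4$. By continuity, we can choose $q\le q_0/2$ to make it equal to $\alpha^*$. Then (8) gives $\psi(q)/2\le\alpha^*\le3\psi(q)/2$. Half the difference of the signals is
$$\frac{(f-r)(q')-(f-r)(q)}4\ge\frac{\kappa q}{16}\log\frac m{2q}\ge\frac{\kappa\psi(q)}{32}\ge\gamma.$$
Thus $P_+$ satisfies (1) for $X\to Y$, and $P_-$ satisfies it for $Y\to X$.

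We have $q\le\psi(q)/2\le\alpha^*$, and hence $q\le2\alpha^*/\log(m/\alpha^*)$. The law $Q_q$ depends on $q$ only through the probability $2q$ of the event $X\ne\mathbf e_0$. Bounding the Bernoulli KL divergence by the chi-square divergence gives
$$D_{KL}(P_-\|P_+)\le C\kappa^2q\le\frac{C\gamma^2}{\alpha^*\log(3+d/\alpha^*)}.$$

Let $P^0$ consist of $p'=\lfloor p/2\rfloor$ independent copies of $P_+$, and let $P^i$ replace the $i$th copy by $P_-$. All these laws belong to the class, and their trees $T_0,\dots,T_{p'}$ are distinct. For some $i\ge1$, the estimator returns $T_i$ with probability at most $\beta/p'$ under $P^0$. Under $P^i$ it does so with probability at least $3/4$. By data processing,
$$nD_{KL}(P_-\|P_+)\ge\tfrac34\log(p'/\beta)-\log2\ge\tfrac18\log(p/\beta).$$
Therefore
$$n\ge c\,\alpha^*\log(3+d/\alpha^*)\log(p/\beta)/\gamma^2. \tag{9}$$

The right side is at least $c/\gamma$. This proves both parts of the theorem when $d$ is below any fixed constant, so from now on we take $d$ large.

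### C.3 The First Term of Part (a)

We use unit-mean priors with matching moments, following Wu and Yang (2016). Let $m=\lfloor d/2\rfloor-1$, $K=\lceil3\log_2m\rceil$, $b=e^{320}$ and $M=9bK^2$. Limits are taken as $m\to\infty$, uniformly in $\alpha^*$ and $\gamma$.

*Step 1: two priors.* For integers $-K<l\le K$, put $x_l=1+8K^2\sin^2(\pi l/2K)$. Then $1+8l^2\le x_l\le9K^2$. Since $x_l^k$ is a trigonometric polynomial of degree $k$ in $\pi l/K$,
$$\sum_l(-1)^lx_l^k=0\qquad(0\le k<K). \tag{10}$$
Let $\zeta=\sum_lx_l^{-1}$. The even indices contribute at least $1$ to this sum, and the odd indices at most $\pi^2/32<1/3$.

Let $\Pi_1$ put mass $1/(\zeta x_ly_l)$ at $y_l$ for each $l$, where $y_l=bx_l$ for even $l$ and $y_l=x_l$ for odd $l$. The remaining mass, which is non-negative because $y_l\ge1$, goes to zero. Define $\Pi_0$ by exchanging even and odd.

Both laws are supported in $[0,M]$ and have mean one. For $2\le k\le K$, their $k$th moments differ by $\zeta^{-1}(b^{k-1}-1)\sum_l(-1)^lx_l^{k-2}$, which vanishes by (10). Finally, the numbers $\ell_h=\int\varphi\,d\Pi_h$ satisfy
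$$0\le\ell_h\le\log b+\sum_l\frac{\log x_l}{x_l}\le C,\qquad \ell_1-\ell_0=\frac{\log b}{\zeta}\sum_l\frac{(-1)^l}{x_l}\ge160. \tag{11}$$

*Step 2: a reversible pair from a table.* Call $W\in[0,M]^{m\times m}$ *regular* if all its row averages $\bar W_{i\cdot}$ and column averages $\bar W_{\cdot j}$ are at most $2$. For regular $W$, put
$$L_{ij}=1+\tfrac18(W_{ij}-\bar W_{i\cdot}-\bar W_{\cdot j}+\bar W_{\cdot\cdot}),$$
and otherwise put $L_{ij}=1$. Then $L_{ij}\ge1/2$, and every row and column of $L$ has average exactly one.

Draw $(I,J)$ with probabilities $L_{ij}/m^2$. With $\mathbf u$ the uniform composition on $m$ parts, let $Q_W$ be the law of
$$X=(\mathbf e_I+\mathbf u)/2,\qquad Y=\mathbf e_J.$$
Here $\mathbb E[Y\mid X]=AX$ with $A_{ji}=(2L_{ij}-1)/m$, and $Y$ is an indicator vector. So $Q_W$ is reversible. Both means equal $\mathbf u$, so the atom added by dilution does not depend on $W$. The signals are
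$$f(Q_W)=\frac1{m^2}\sum_{i,j}\varphi(L_{ij}),\qquad r(Q_W)=\frac1{m^2}\sum_{i,j}\varphi\Big(\frac{1+L_{ij}}2\Big).$$

Suppose the entries of $W$ are independent, each with law $\Pi_0$ or $\Pi_1$. By Hoeffding's inequality, all row and column averages are within $m^{-1/3}$ of one, except with probability at most $\varepsilon_m=4m\exp(-2m^{1/3}/M^2)=o(m^{-2})$. On this event $L_{ij}=(7+W_{ij})/8+O(m^{-1/3})$.

The function $\varphi$ is $O(\log M)$-Lipschitz on $[1/2,M]$, and $M=O(\log^2m)$. If all entries have law $\Pi_h$, Chebyshev's inequality therefore gives $f(Q_W)=f_h+o_P(1)$ and $r(Q_W)=r_h+o_P(1)$, where
$$f_h=\int\varphi\Big(\frac{7+x}8\Big)d\Pi_h(x),\qquad r_h=\int\varphi\Big(\frac{15+x}{16}\Big)d\Pi_h(x).$$
Since $\varphi$ is convex and superadditive, for $0<\theta<1$ we have
$$\theta\ell_h-\log2\le\int\varphi(\theta x+1-\theta)\,d\Pi_h(x)\le\theta\ell_h.$$
With (11) and Jensen's inequality, this shows that $0\le f_h,r_h\le C$ and
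$$(f_1-r_1)-(f_0-r_0)\ge10-2\log2>8. \tag{12}$$

*Step 3: two hypotheses.* Let $s=3\alpha^*-\gamma(f_0+f_1+r_0+r_1)/2$, which lies in $[0,\log2]$ for small $c_0$. Give nodes 1 and 2 the law
$$Q_W^{[\gamma]}\oplus(Q_{W'}^{[\gamma]})^\dagger\oplus R_s,$$
which uses $2m+2\le d$ parts. Under $H_+$, the entries of $W$ are drawn from $\Pi_1$ and those of $W'$ from $\Pi_0$, all independently. Under $H_-$, the priors are exchanged.

Under $H_+$, the forward and reverse signals are $\{\gamma(f_1+r_0)+s\}/3$ and $\{\gamma(r_1+f_0)+s\}/3$, up to errors $\gamma\,o_P(1)$. These two numbers have midpoint $\alpha^*$. By (12), half their difference exceeds $4\gamma/3$. Hence, with prior probability $1-o(1)$, the law is in the class with edge $1\to2$. Under $H_-$, the same holds with edge $2\to1$.

*Step 4: indistinguishability.* Pass from $H_+$ to $H_-$ by changing the prior of one of the $2m^2$ entries at a time. At each change, condition on all other entries. Except with probability $\varepsilon_m$, the table being changed is regular for every value $x\in[0,M]$ of the remaining entry, since $m^{-1/3}+M/m\le1$ for large $m$.

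The law $P_x$ of one observation is then affine in $x$. The matrix $(\mathbf e_i-\mathbf u)(\mathbf e_j-\mathbf u)^\top$ has entrywise $\ell_1$ norm at most $4$, so
$$\tau:=\mathrm{TV}(P_0,P_M)\le\frac{\gamma M}{4m^2}.$$
Removing the common part of $P_0$ and $P_M$ gives $P_x=(1-\tau)P'+\tau P''_x$. Here $P'$ is a law that does not depend on $x$, and $P''_x$ is a law that is affine in $x$.

Condition on which observations come from $P''_x$. If there are at most $K$ of them, the law of the sample is a polynomial in $x$ of degree at most $K$. Its averages under $\Pi_0$ and $\Pi_1$ then coincide. If $n\le2m^2K/(e\gamma M)$, the probability that there are more than $K$ is at most
$$(en\tau/K)^K\le2^{-K}\le m^{-3}.$$

For such $n$, the laws of the sample under $H_+$ and $H_-$ are within $2m^2(m^{-3}+\varepsilon_m)=o(1)$ in total variation. But the estimator returns the edge $1\to2$ with probability at least $3/4-o(1)$ under $H_+$ and at most $1/4+o(1)$ under $H_-$. This is a contradiction for large $m$. Hence $n\ge cd^2/(\gamma\log d)$, which together with (9) proves part (a). ∎

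### C.4 Part (b)

Part (a) applies to the score minimizer, so (9) holds and $n\to\infty$ as $d\to\infty$. Now put
$$m=\min(d-4,\lfloor\sqrt n\rfloor),\qquad w=\frac{m^2}{4n},\qquad\theta=\frac1{500}.$$

We concatenate a noise pair with a signal pair. With probability $w$, the noise pair is $(X',Y')=(\mathbf e_I,(1-\theta)\mathbf u+\theta\mathbf e_J)$, where $I$ and $J$ are independent and uniform on $\{1,\dots,m\}$. Otherwise it is $(\mathbf u,\mathbf u)$. Both its conditional means are constant, so both its signals vanish.

For the signal pair $(X'',Y'')$, take the two-part version of $Q_{q_0}$ from Section C.2, dilute it by a constant multiple of $\gamma$, and concatenate it with some $R_s$. By (8), we can choose the dilution and $s$ to make the forward signal $2\alpha^*+2\gamma$ and the reverse signal $2\alpha^*-2\gamma$. This pair has four parts, and $X''$ takes at most six values. The concatenation $(X,Y)$ of the noise and signal pairs is in the class, with edge $1\to2$.

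*The true edge.* Let $\widehat P(x)$ be the sample frequency of $X=x$, and let $\bar Y_x$ be the mean of $Y$ over those observations. Allowing every function of $X$ as a predictor gives
$$2\widehat\delta_{21}\le\Gamma'+\Gamma'',\qquad \Gamma'=\sum_x\widehat P(x)D_{KL}(\bar Y'_x\|\bar Y'),$$
with $\Gamma''$ defined likewise from $Y''$. Replacing $\bar Y'$ by $\mathbf u$ can only increase $\Gamma'$, so the chi-square bound gives $\Gamma'\le m\sum_x\widehat P(x)\|\bar Y'_x-\mathbf u\|_2^2$. At most $6m$ values of $x$ contribute, each at most $m\theta^2/n$ in expectation. Hence $\mathbb E\Gamma'\le24\theta^2w$, and $\Gamma'\le\theta w/2$ with probability at least $0.9$.

The quantity $\Gamma''$ is the empirical signal for predicting $Y''$ from the indicator vector of the value of $X$. That vector has at most $6(m+1)$ parts, and the population signal is $2\alpha^*+2\gamma$. Apply Lemma 3 with $a=\alpha^*$, $\Lambda=2\log(3+d/\alpha^*)$, $s=\gamma/(\Lambda\alpha^*)$ and $t=\log40$. By (9), with probability at least $0.9$,
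$$\Gamma''\le2\alpha^*+C\gamma+Cm/n=2\alpha^*+C\gamma+o(w).$$

*The reversed edge.* Restricting to block-diagonal matrices gives $2\widehat\delta_{12}\ge\widehat r'+\widehat r''$, the sum of the empirical reverse signals of the two pairs. The same use of Lemma 3 gives $\widehat r''\ge2\alpha^*-C\gamma$ with probability at least $0.9$.

Let $N_{ij}$ count the observations with $X'\ne\mathbf u$ and $(I,J)=(i,j)$. The total count is $nw(1+o_P(1))$. Each row and column total is binomial with mean $m/4$, so all are below $m/3$ with probability $1-o(1)$.

On this event, the matrix $(3N_{ij}/m)$ is dominated entrywise by a doubly stochastic matrix $B$. To obtain $B$, add the outer product of the row and column deficits, divided by the total deficit. Then $B\mathbf u=\mathbf u$, and every counted observation has $m(BY')_I\ge1+2\theta$. Therefore
$$\widehat r'\ge\frac{\sum_{i,j}N_{ij}}n\log(1+2\theta)-D_{KL}(\bar X'\|\mathbf u)=w\{\log(1+2\theta)-o_P(1)\},$$
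where we used $\mathbb E\,D_{KL}(\bar X'\|\mathbf u)\le mw/n\le w/m$.

*Conclusion.* Since $\log(1+2\theta)>1.9\theta$, for large $d$ we have
$$2(\widehat\delta_{12}-\widehat\delta_{21})\ge\theta w-C\gamma$$
with probability above $1/2$. If the right side were positive, reversing the true edge would lower the score at every penalty, contrary to $\beta\le1/4$. Thus $w\le C\gamma$.

If $m=\lfloor\sqrt n\rfloor$, then $w\ge1/16$, which is impossible when $\gamma\le c_0^2$ and $c_0$ is small. So $m=d-4$, and $w\le C\gamma$ gives $n\ge cd^2/\gamma$. Together with (9), this proves part (b). ∎

## Appendix D: Proofs for Section 3

*Proof of Corollary 1.* Apply the proof of Theorem 2 to each training set. With probability tending to one, in every fold the penalty $\alpha_n$ yields $T^*$ and every larger penalty yields an active tree.

Because of the floor, the edge losses are bounded and continuous on compact parameter sets. The uniform law of large numbers therefore applies on each training set and each validation set. The fitted root means converge to $\boldsymbol\mu_j$, whose entries are at least $\epsilon_0$ because $\boldsymbol\mu_j\mathbf 1^\top\in\mathcal A_{jk}$. So the validation risk of each tree converges in probability to a common constant minus its total signal.

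There are finitely many trees. By Lemma 1, with probability tending to one $T^*$ has the smallest validation risk among active trees in every fold. The selected penalty is then $\alpha_n$, and Theorem 1 applies. ∎

*Proof of Proposition 1.* A constant node is isolated in both $T^*$ and $\widetilde T_n$. For every other node, let $U_j$ be affine coordinates for $\mathbf X^{(j)}$ on the affine hull of its support, with mean zero and identity covariance. The largest canonical correlation is $\rho_{jk}=\|\mathbb EU_jU_k^\top\|_{\rm op}$. Affine invariance gives $\widehat\rho_{jk}=\rho_{jk}+O_P(n^{-1/2})$.

For a true edge $(k,j)$, we have $\mathbb E[U_j\mid U_k]=C_jU_k$ with $C_j=\mathbb EU_jU_k^\top$. The two hypotheses give $0<\|C_j\|_{\rm op}<1$. For two nodes in the same component, condition on their last common ancestor. By the Markov property, their cross-covariance is the product of the edge matrices, or their transposes, along the path joining them.

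A non-adjacent pair therefore has strictly smaller canonical correlation than every edge on its path. Pairs in different components have $\rho_{jk}=0$. With probability tending to one, the threshold removes all pairs in different components and keeps all true edges. The cycle property of maximum spanning forests then gives the true skeleton.

By the uniform law of large numbers over orthants, $\widehat\nu_{jk}$ converges to its population version $\nu_{jk}$. Orthants determine a finite signed measure. Hence $\nu_{jk}=0$ exactly when $\mathbb E[\mathbf X^{(j)}\mid\mathbf X^{(k)}]=\mathbf A\mathbf X^{(k)}$ for some column-stochastic $\mathbf A$.

The true rooting has $\sum\nu_{jk}=0$, and there are finitely many rootings. So the selected rooting also has sum zero with probability tending to one. Every rooting of the skeleton is Markov equivalent to $T^*$, and therefore $P^*$ follows the model on $\widetilde T_n$. ∎

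## References

Agrawal, R. (2020). Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 66. arXiv:1904.02291.

Aitchison, J. (1982). The statistical analysis of compositional data. *Journal of the Royal Statistical Society, Series B*, 44.

Bhattacharyya, A., Gayen, S., Price, E., and Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow–Liu. *STOC*. arXiv:2011.04144.

Birgé, L. and Massart, P. (1993). Rates of convergence for minimum contrast estimators. *Probability Theory and Related Fields*, 97.

Blum, A. and Kalai, A. (1999). Universal portfolios with and without transaction costs. *Machine Learning*, 35.

Chow, C. and Liu, C. (1968). Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14.

Edmonds, J. (1967). Optimum branchings. *Journal of Research of the National Bureau of Standards B*, 71.

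Fiksel, J., Zeger, S., and Datta, A. (2022). A transformation-free linear regression for compositional outcomes and predictors. *Biometrics*, 78. arXiv:2004.07881.

Jakobsen, M. E., Shah, R. D., Bühlmann, P., and Peters, J. (2022). Structure learning for directed trees. *Journal of Machine Learning Research*, 23. arXiv:2108.08871.

Jiao, J., Venkat, K., Han, Y., and Weissman, T. (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61. arXiv:1406.6956.

Mesters, G., Ribot, A., Seigal, A., and Zwiernik, P. (2026). Causal discovery under mean independence and linearity. arXiv:2605.04381.

Nikolakakis, K. E., Kalogerias, D. S., and Sarwate, A. D. (2019). Optimal rates for learning hidden tree structures. arXiv:1909.09596.

Stute, W. (1997). Nonparametric model checks for regression. *Annals of Statistics*, 25.

Tan, V. Y. F., Anandkumar, A., and Willsky, A. S. (2011). Learning high-dimensional Markov forest distributions: Analysis of error rates. *Journal of Machine Learning Research*, 12. arXiv:1005.0766.

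Valiant, G. and Valiant, P. (2011). Estimating the unseen: An n/log(n)-sample estimator for entropy and support size, shown optimal via new CLTs. *STOC*.

Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62. arXiv:1407.0381.

Zhang, S., Mallick, B. K., and Ni, Y. (2026). Structure learning for directed trees with zero-inflated compositional nodes. arXiv:2605.03178.
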